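\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{Exact Penalties for Generalized Symmetric Matrix Factorization without Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

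\begin{document}
\maketitle

\begin{abstract}
Regularized symmetric matrix factorization is often solved with two factors $X,Y$ and a penalty $\frac{\lambda}{2}\|X-Y\|_F^2$. Yang, Wan, Zhang and Liang proved that this penalty forces $X=Y$ at a stationary point if the regularizer is weakly convex and $\lambda$ exceeds a bound that depends on the point. In this paper, we remove weak convexity. First, in a class containing all weakly convex and all locally Lipschitz functions, as well as the usual sparsity and rank penalties, we characterize the regularizers for which the penalty is exact at all stationary points in bounded sets, uniformly under linear perturbations. The $\ell_p$ and Schatten-$p$ penalties with $0<p<1$ have this property, while the $\ell_0$ and capped-$\ell_1$ penalties do not. For the former we give an explicit global threshold, whose order in the regularization weight is optimal for $\ell_p$ under full observation. Second, for every proper closed regularizer that is bounded below, a bounded level set suffices for exactness at global minimizers, with a sharp threshold. Finally, in the same generality, an explicit finite $\lambda$ makes every cluster point of the alternating method A-NAUM a stationary point of the symmetric problem. Convergence of the whole sequence and its rate follow from the Kurdyka--{\L}ojasiewicz property of the symmetric objective.
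\end{abstract}

\section{Introduction}\label{sec-intro}

Symmetric matrix factorization approximates similarity data by a product $XX^\top$ and is used in clustering, kernel learning and semidefinite programming. A regularizer on $X$ expresses prior knowledge, such as nonnegativity, sparsity or low rank. This leads to the problem
\begin{equation}\label{SRMF}
\min_{X\in\R^{n\times r}}~\cG(X):=2\Phi(X)+\frac12\|\cA(XX^\top)-\bm b\|^2,\tag{SRMF}
\end{equation}
where $\Phi$ is proper and closed, $\bm b\in\R^q$, and $\cA:\R^{n\times n}\to\R^q$ is linear with $\cA\cA^*=\mathcal I_q$. Since the loss is quartic in $X$, it is convenient to work with the two-factor model of Yang et al.~\cite{YWZL},
\begin{equation}\label{GSMF}
\min_{X,Y}~\cF_\lambda(X,Y):=\Phi(X)+\Phi(Y)+\frac12\|\cA(XY^\top)-\bm b\|^2+\frac\lambda2\|X-Y\|_F^2,\tag{GSMF}
\end{equation}
where $\lambda\ge0$. This is justified if the penalty is \emph{exact}, that is, if a finite $\lambda$ forces $X=Y$.

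Exactness for symmetric nonnegative matrix factorization was proved by Zhu et al.~\cite{ZLLL} and Li et al.~\cite{LZLL}. It was extended in \cite[Theorem 3.1]{YWZL} as follows. If the data are symmetric (Assumption~\ref{asA} below) and $\Phi$ is $\kappa$-weakly convex, then a stationary point of \eqref{GSMF} has $X=Y$ provided that
\begin{equation}\label{old}
2\lambda>\|\cA^*\cA(XY^\top)\|+\kappa-\rho_{\min}(\cA^*\bm b).
\end{equation}
Liu, Gu and Zhang~\cite{LGZ} treat masked nonnegative factorization. Hu~\cite{Hu} allows general losses, refines the spectral bound, estimates $\|X-Y\|_F$ by stationarity residuals, and finds the exact threshold for fully observed least squares with $\Phi=0$. All these results use an inequality
\begin{equation}\label{hypo}
\ip{G-H}{X-Y}\ge-\kappa\|X-Y\|_F^2,\qquad G\in\partial\Phi(X),\quad H\in\partial\Phi(Y),
\end{equation}
which is either derived from (weak) convexity or, as in \cite[Theorem 2]{Hu}, assumed at the points in question.

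A finite weakly convex function is locally Lipschitz, and a weakly convex function has a convex domain. Hence \eqref{old} does not apply to the $\ell_p$, Schatten-$p$ and $\ell_0$ penalties or to cardinality constraints. Our first objective is to find out which regularizers admit an exact penalty.

The same gap appears in computation. The average-type nonmonotone alternating updating method (A-NAUM) of \cite{YWZL} accepts all these regularizers, but it is only known to find a stationary point of \eqref{GSMF}. For the $\ell_0$ penalty, we will see that even local minimizers of \eqref{GSMF} can have $X\ne Y$ for every $\lambda>0$. Our second objective is to show that A-NAUM avoids such points.

Our contributions are the following.
\begin{itemize}
\item \textbf{A necessary and sufficient condition.} In a wide class of regularizers, exactness at all stationary points in bounded sets, uniformly under linear perturbations, holds if and only if \eqref{hypo} holds on each bounded subset of the graph of $\partial\Phi$ (Theorem~\ref{thm-char}). For $\ell_p$ and Schatten-$p$ penalties we obtain a global threshold computed from the data alone (Theorem~\ref{thm-lp}).
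\item \textbf{Exactness at minimizers for arbitrary regularizers.} No regularity of $\Phi$ is needed for global or blockwise minimizers, and our threshold is sharp (Theorem~\ref{thm-min}). In contrast, the symmetry of the data is necessary when $r\ge2$ (Proposition~\ref{prop-data}).
\item \textbf{Convergence for the symmetric problem.} Again without regularity of $\Phi$, A-NAUM with an explicit finite $\lambda$ finds stationary points of \eqref{SRMF} (Theorems~\ref{thm-sub} and~\ref{thm-full}).
\end{itemize}

Section~\ref{sec-nota} fixes notation, and Section~\ref{sec-exact} states the exact penalty results. Section~\ref{sec-algo} recalls A-NAUM, which is analyzed in Section~\ref{sec-conv}. Section~\ref{sec-concl} concludes. The appendices contain the deferred proofs.

\section{Notation and preliminaries}\label{sec-nota}

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho_{\min}$ is the smallest eigenvalue. The $i$th column of $X$ is $\bm x_i$, and $\texttt{vec}$ is the vectorization map. We write $\partial$ for the limiting subdifferential \cite[Definition 8.3]{RW} and call $X$ stationary for $h$ if $0\in\partial h(X)$. A function $h$ is \emph{calm from below} at $\bar X\in\dom h$ if $h(Z)\ge h(\bar X)-\ell\|Z-\bar X\|_F$ for some $\ell\ge0$ and all $Z$ near $\bar X$.

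The map $\cQ:=\cA^*\cA$ is an orthogonal projector. We put $B:=\cA^*\bm b$ and, for a pair $(X,Y)$,
\[
\Delta:=X-Y,\qquad S:=\tfrac12(X+Y),\qquad R(X,Y):=\cQ(XY^\top)-B.
\]
The loss is $f(X,Y):=\frac12\|\cA(XY^\top)-\bm b\|^2=\frac12\|R(X,Y)\|_F^2$, with partial gradients $\nabla_1f=R(X,Y)Y$ and $\nabla_2f=R(X,Y)^\top X$. A pair is stationary for \eqref{GSMF} with $\Phi$ replaced by $\Phi-\ip V\cdot$ if and only if there are $G\in\partial\Phi(X)$ and $H\in\partial\Phi(Y)$ with
\begin{equation}\label{stat}
G+\nabla_1f(X,Y)+\lambda\Delta=V,\qquad H+\nabla_2f(X,Y)-\lambda\Delta=V.
\end{equation}
We then call the pair \emph{$V$-stationary} for $\cF_\lambda$. Ordinary stationarity is the case $V=0$.

If $\cQ(I)=I$, as for $\texttt{vec}$ or a sampling map that includes the diagonal, then $\ip XY=\ip{\cA(I)}{\cA(XY^\top)}$. As in \cite[Lemma 4]{LGZ}, this gives
\begin{equation}\label{diag}
\|X\|_F^2+\|Y\|_F^2\le\|\Delta\|_F^2+2\sqrt n\,\|\cA(XY^\top)\|.
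\end{equation}

\begin{definition}[\textbf{Bounded hypomonotonicity}]
The map $\partial\Phi$ is boundedly hypomonotone if for each $t>0$ there is $\kappa\ge0$ such that \eqref{hypo} holds whenever $X,Y,G,H$ all have Frobenius norm at most $t$.
\end{definition}

A \emph{block partition} divides the index set $\{1,\dots,n\}\times\{1,\dots,r\}$ into product sets. The corresponding submatrices of $X$ are denoted by $X_{[j]}$. Entries, rows, columns and the whole matrix give examples.

\begin{definition}[\textbf{Shrinking function}]
A function $h$ is shrinking if, for some block partition, $h(X)$ never increases when one block of $X$ is multiplied on the left or on the right by a square matrix $P$ with $\|P\|\le1$ and $\|P-I\|\le1$.
\end{definition}

For $1\times1$ blocks, this says that moving an entry toward zero does not increase $h$. Every nondecreasing function of the singular values of the blocks is shrinking.

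Finally, a proper closed $h$ has the \emph{Kurdyka--{\L}ojasiewicz (KL) property} at $\bar X\in\dom\partial h$ if there are $\nu>0$ and a continuous concave $\varphi:[0,\nu)\to\R_+$, continuously differentiable on $(0,\nu)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{KL}
\varphi'\big(h(X)-h(\bar X)\big)\dist(0,\partial h(X))\ge1
\end{equation}
for all $X$ near $\bar X$ with $0<h(X)-h(\bar X)<\nu$. It has exponent $\theta\in[0,1)$ if $\varphi(t)$ can be a multiple of $t^{1-\theta}$. A KL function has the property throughout $\dom\partial h$. By \cite[Lemma 6]{BST}, if $h$ is constant on a compact set and has the KL property at each of its points, then one pair $(\nu,\varphi)$ works on a neighborhood of that set.

\section{Exact penalty results}\label{sec-exact}

The conditions on the data below are those of \cite[Theorem 3.1]{YWZL}.

\begin{assumption}\label{asA}
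{\rm(i)} $\Phi$ is proper and closed. {\rm(ii)} $B=B^\top$, and $\cQ(U^\top)=\cQ(U)^\top$ for all $U$.
\end{assumption}

They imply $R(Y,X)=R(X,Y)^\top$, $f(X,Y)=f(Y,X)$, and
\begin{equation}\label{subG}
\partial\cG(X)=2\partial\Phi(X)+2\nabla_1f(X,X).
\end{equation}
Thus $(X,X)$ is stationary for \eqref{GSMF} if and only if $X$ is stationary for \eqref{SRMF}.

\subsection{Exactness at stationary points}

\begin{assumption}\label{asB}
$\Phi=\Phi_0+\Phi_1$, where $\Phi_0:\R^{n\times r}\to\R$ is locally Lipschitz and $\Phi_1$ is proper and closed. Moreover, either {\rm(a)} $\Phi_1$ is convex, or {\rm(b)} $\Phi_1$ is shrinking, has a closed domain, and is calm from below at each point of its domain.
\end{assumption}

Case (a) contains all weakly convex and all locally Lipschitz functions. Case (b) contains the $\ell_0$, $\ell_p$, group $\ell_{2,p}$, rank and Schatten-$p$ penalties, and the indicator functions of nonnegativity, cardinality and rank constraints. It also contains sums of these that are shrinking for a common partition.

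\begin{theorem}\label{thm-char}
Under Assumptions~\ref{asA} and~\ref{asB}, the following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] For each $t>0$ there is a finite $\lambda(t)$ such that, for all $\lambda>\lambda(t)$ and $\|V\|_F\le t$, every $V$-stationary point of $\cF_\lambda$ with $\|X\|_F,\|Y\|_F\le t$ satisfies $X=Y$.
\item[{\rm(ii)}] $\partial\Phi$ is boundedly hypomonotone.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf-char}.\end{proof}

Condition (ii) concerns bounded subgradients only, whereas \eqref{stat} contains the term $\lambda\Delta$, which could grow with $\lambda$. The main step toward sufficiency is a bound on $G$ and $H$ that is independent of $\lambda$ (Lemma~\ref{lem-mult}). Necessity is modeled on the link between hypomonotonicity and single-valued proximal maps found by Poliquin and Rockafellar~\cite{PR}. The coupling through $f$ requires an additional fixed-point argument.

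The restriction to bounded sets can often be dropped.

\begin{corollary}\label{cor-global}
Let Assumptions~\ref{asA} and~\ref{asB} hold and let $\partial\Phi$ be boundedly hypomonotone. Suppose that $\cQ(I)=I$ and that, for some $C$, all $G\in\partial\Phi_0(X)$ satisfy $\|G\|_F\le C(1+\|X\|_F)$. Then, for all sufficiently large $\lambda$, the stationary points of \eqref{GSMF} are exactly the pairs $(X,X)$ with $X$ stationary for \eqref{SRMF}.
\end{corollary}
\begin{proof}See Appendix~\ref{pf-global}.\end{proof}

Every $\kappa$-weakly convex $\Phi$ meets the conditions on the regularizer, with $\Phi_0=-\frac\kappa2\|\cdot\|_F^2$. On the other hand, (ii) fails for the scalar $\ell_0$ penalty, as the point--subgradient pairs $(\varepsilon,0)$ and $(0,1)$ show. It fails for $\min\{|x|,1\}$ because of the pairs $(1-\varepsilon,1)$ and $(1+\varepsilon,0)$.

For $\ell_0$, exactness can fail with $V=0$ and fixed data. Let $n=2$, $r=1$, $\cA=\texttt{vec}$, $\Phi=\|\cdot\|_0$, and let $B$ be the all-ones matrix. For any $\lambda>0$, the function $f+\frac\lambda2\|\Delta\|_F^2$ has a minimizer on the subspace $X_2=0$, by \eqref{diag}. Its value is at most $3/2$, so $X_1\ne0$, and optimality in $Y_2$ gives $Y_2=X_1/(X_1^2+\lambda)\ne0$. Nearby pairs have at least as many nonzero entries, and strictly more if $X_2\neq0$. Hence this pair is a local minimizer of $\cF_\lambda$ with $X\ne Y$.

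\subsection{An explicit threshold for non-Lipschitz penalties}

Let $\|Z\|_{S_p}^p$ be the sum of the $p$th powers of the singular values of $Z$. For a block partition, $\omega>0$ and $0<p<1$, consider
\begin{equation}\label{Sp}
\Phi(X)=\omega\sum\nolimits_j\|X_{[j]}\|_{S_p}^p.
\end{equation}
This family includes the $\ell_p$, group $\ell_{2,p}$ and Schatten-$p$ penalties. None of them satisfies \eqref{hypo} with a single $\kappa$, even on a neighborhood of $X=0$.

\begin{theorem}\label{thm-lp}
Let Assumption~\ref{asA} hold, with $\Phi$ as in \eqref{Sp} and $\bm b\ne0$.
\begin{itemize}
\item[{\rm(i)}] $\partial\Phi$ is boundedly hypomonotone.
\item[{\rm(ii)}] Put $M:=(\|\bm b\|^2/(2p\omega))^{1/p}$. If $\cA=\texttt{vec}$, one may instead put $M:=\sqrt{3\|\bm b\|}$. Every stationary point of \eqref{GSMF} satisfies $X=Y$ whenever
\begin{equation}\label{lp-thr}
2\lambda>\|\bm b\|+(1-p)\left(\frac{(3M\|\bm b\|)^{2-p}}{p\omega}\right)^{\frac1{1-p}}.
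\end{equation}
\item[{\rm(iii)}] Let $n=2$, $r=1$, $\cA=\texttt{vec}$, and take $1\times1$ blocks. If $\lambda=(p\omega)^{-1/(1-p)}\ge2$, then there is a symmetric $B$ with $\|B\|_F\le5$ for which \eqref{GSMF} has a stationary point with $X\ne Y$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf-lp}.\end{proof}

Unlike \eqref{old}, the bound \eqref{lp-thr} does not involve the stationary point. It is also independent of $n$ and $r$. For fixed $p$, the worst-case threshold for fully observed $\ell_p$ problems with $\|\bm b\|\le5$ is therefore $\Theta(\omega^{-1/(1-p)})$ as $\omega\downarrow0$. The proof of (i) uses two known ideas: lower bounds on nonzero entries \cite{CXY} and Lipschitz truncation of $t^p$ \cite{Lu}.

\subsection{Exactness at minimizers}

From now on, Assumption~\ref{asB} is not used.

\begin{assumption}\label{asC}
$\Phi$ is bounded below, $X^0\in\dom\Phi$, and $\lambda_0,\varrho>0$ are such that $\cF_{\lambda_0}(X,Y)\le\cG(X^0)$ implies $\|X\|_F,\|Y\|_F\le\varrho$.
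\end{assumption}

For $\Phi$ bounded below, such a $\varrho$ exists for all $X^0$ and $\lambda_0$ if $\Phi$ is level-bounded or, by \eqref{diag}, if $\cQ(I)=I$. Positivity of $\lambda_0$ alone is not enough. If $\Phi=0$ and $\cA$ is a sampling map that omits the $(1,1)$ entry, then $\cF_{\lambda_0}$ is constant along $X=Y=t\bm e_1\bm e_1^\top$.

A pair $(X,Y)$ is a \emph{blockwise minimizer} if $X$ minimizes $\cF_\lambda(\cdot,Y)$ and $Y$ minimizes $\cF_\lambda(X,\cdot)$.

\begin{theorem}\label{thm-min}
Let Assumptions~\ref{asA} and~\ref{asC} hold, and let $\lambda\ge\lambda_0$ satisfy $\lambda>2\varrho^2-\rho_{\min}(B)$. Then every blockwise minimizer with $\cF_\lambda(X,Y)\le\cG(X^0)$ has $X=Y$, and
\[
\arg\min\cF_\lambda=\{(X,X):X\in\arg\min\cG\}\ne\emptyset.
\]
The bound is sharp. For $\cA=\texttt{vec}$, any symmetric $B$, any $\varrho>0$ and $0\le\lambda<2\varrho^2-\rho_{\min}(B)$, there is a proper closed $\Phi$ with domain in $\{\|X\|_F\le\varrho\}$ such that $\min\cF_\lambda<\min\cG$.
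\end{theorem}
\begin{proof}See Appendix~\ref{pf-min}.\end{proof}

The proof compares $(X,Y)$ with $(X,X)$ and $(Y,Y)$, as in Konno's bilinear reformulation of convex quadratic maximization~\cite{Konno}. The regularizer cancels in this comparison.

The remaining hypothesis of \cite[Theorem 3.1]{YWZL}, the symmetry of the data, cannot be weakened when $r\ge2$.

\begin{proposition}\label{prop-data}
If $r\ge2$ and Assumption~\ref{asA}{\rm(ii)} fails, then there is a strongly convex quadratic $\Phi$ such that, for every $\lambda\ge0$, no stationary point of \eqref{GSMF} has $X=Y$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf-data}.\end{proof}

\section{The alternating updating method}\label{sec-algo}

We recall A-NAUM \cite[Algorithm 1]{YWZL}, with relaxation parameter $\alpha>0$, $\alpha\ne1$. Its other parameters are $c,\mu^{\min}>0$, $0<\sigma^{\min}<\sigma^{\max}$, $\tau>1$ and $p_{\min}\in(0,1)$. We write $\hat\alpha$ for the positive constant denoted by $\alpha+2\gamma\rho$ in \cite[Section 4]{YWZL}, which does not depend on $\lambda$. Start from $Y^0=X^0$ and $\cR_0=\cG(X^0)$, and repeat the following steps.

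\medskip\noindent\textbf{Step 1.} Set $Z^k=X^k(Y^k)^\top-\alpha^{-1}R(X^k,Y^k)$.

\medskip\noindent\textbf{Step 2.} Pick $\mu\ge\mu^{\min}$ and $\sigma\in[\sigma^{\min},\sigma^{\max}]$. Put $\mu_k^{\max}=\hat\alpha\|Y^k\|^2+c$.
\begin{itemize}
\item[(a)] Set $\mu\leftarrow\min\{\mu,\mu_k^{\max}\}$ and obtain $U$ from
\[
\min_X~\Phi(X)+\tfrac\alpha2\|X(Y^k)^\top-Z^k\|_F^2+\tfrac\lambda2\|X-Y^k\|_F^2+\tfrac\mu2\|X-X^k\|_F^2.
\]
\item[(b)] Obtain $V$ from
\[
\min_Y~\Phi(Y)+\tfrac\alpha2\|UY^\top-Z^k\|_F^2+\tfrac\lambda2\|U-Y\|_F^2+\tfrac\sigma2\|Y-Y^k\|_F^2.
\]
\item[(c)] If $\cF_\lambda(U,V)\le\cR_k-\frac c2(\|U-X^k\|_F^2+\|V-Y^k\|_F^2)$, go to Step 3.
\item[(d)] If $\mu<\mu_k^{\max}$, multiply $\mu$ and $\sigma$ by $\tau$ and return to (a). Otherwise set $\sigma\leftarrow\min\{\tau\sigma,\hat\alpha\|U\|^2+c\}$ and return to (b).
\end{itemize}

\noindent\textbf{Step 3.} Set $(X^{k+1},Y^{k+1})=(U,V)$ and $\cR_{k+1}=(1-p_{k+1})\cR_k+p_{k+1}\cF_\lambda(U,V)$, with any $p_{k+1}\in[p_{\min},1]$.

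\medskip
Each subproblem may be handled in three ways. The \emph{proximal} update solves it exactly. The \emph{prox-linear} update solves it after linearizing the second term at $X^k$ or $Y^k$, respectively. The \emph{hierarchical-prox} update, for column-wise separable $\Phi$, starts at $X^k$ or $Y^k$ and minimizes exactly over columns $1,\dots,r$ in turn. By \cite[Lemma 5.2]{YWZL}, Step 2 ends after finitely many trials when $\lambda>0$ and $\Phi$ is proper, closed and bounded below.

\section{Convergence analysis}\label{sec-conv}

In this section, Assumptions~\ref{asA} and~\ref{asC} hold, $\lambda\ge\lambda_0$, and $\{(X^k,Y^k)\}$ is generated by A-NAUM. The letter $C$ denotes positive constants independent of $k$. We put
\begin{gather*}
\bar\mu:=\hat\alpha\varrho^2+c,\qquad \bar\sigma:=\max\{\bar\mu,\ \sigma^{\max},\ \tau\sigma^{\max}\bar\mu/\mu^{\min}\},\\
s_k:=\big(\|X^k-X^{k-1}\|_F^2+\|Y^k-Y^{k-1}\|_F^2\big)^{1/2},\qquad F_k:=\cF_\lambda(X^k,Y^k),\qquad d_k:=\cR_{k-1}-\cR_k.
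\end{gather*}
Steps 2(c) and 3 give $F_k\le\cR_k\le\cR_{k-1}$ and
\begin{equation}\label{descent}
d_k=p_k(\cR_{k-1}-F_k)\ge\tfrac12cp_{\min}s_k^2.
\end{equation}
Hence $\cR_k$ and $F_k$ have a common finite limit $\zeta$, and $\sum_ks_k^2<\infty$. Since $\cF_{\lambda_0}\le\cF_\lambda$, we also have $\|X^k\|_F,\|Y^k\|_F\le\varrho$.

\subsection{Symmetry and stationarity of cluster points}

\begin{lemma}\label{lem-step}
For $k\ge1$ there are $G^k\in\partial\Phi(X^k)$ and $H^k\in\partial\Phi(Y^k)$ such that, for all $Z$,
\begin{equation}\label{minor}
\begin{aligned}
\Phi(Z)&\ge\Phi(X^k)+\ip{G^k}{Z-X^k}-\tfrac12(\lambda+\bar\mu+\alpha\varrho^2)\|Z-X^k\|_F^2,\\
\Phi(Z)&\ge\Phi(Y^k)+\ip{H^k}{Z-Y^k}-\tfrac12(\lambda+\bar\sigma+\alpha\varrho^2)\|Z-Y^k\|_F^2.
\end{aligned}
\end{equation}
Moreover, with $\Delta^k:=X^k-Y^k$,
\begin{equation}\label{resid}
\|G^k+\nabla_1f(X^k,Y^k)+\lambda\Delta^k\|_F+\|H^k+\nabla_2f(X^k,Y^k)-\lambda\Delta^k\|_F\le Cs_k.
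\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf-step}.\end{proof}

The subgradients selected by the method thus satisfy \eqref{hypo} with $\kappa$ equal to $\lambda$ plus a constant. This suffices, because the penalty contributes $2\lambda$.

\begin{theorem}\label{thm-sub}
Suppose in addition that
\begin{equation}\label{alg-thr}
\lambda>\lambda_*:=(1+\alpha)\varrho^2+\tfrac12(\bar\mu+\bar\sigma)-\rho_{\min}(B).
\end{equation}
Then, for all $k\ge1$,
\begin{equation}\label{key}
\|X^k-Y^k\|_F+\dist(0,\partial\cG(X^k))+\dist(0,\partial\cG(Y^k))\le Cs_k.
\end{equation}
Every cluster point has the form $(\bar X,\bar X)$, where $\bar X$ is stationary for \eqref{SRMF} and $\cG(\bar X)=\zeta$. Moreover, $\cG(X^k)\to\zeta$ and $\cG(Y^k)\to\zeta$.
\end{theorem}
\begin{proof}
Take $Z=Y^k$ in the first line of \eqref{minor} and $Z=X^k$ in the second. Adding them gives
\[
\ip{G^k-H^k}{\Delta^k}\ge-\big(\lambda+\tfrac12(\bar\mu+\bar\sigma)+\alpha\varrho^2\big)\|\Delta^k\|_F^2.
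\]
Lemma~\ref{lem-id}(i) and \eqref{resid} now yield $(\lambda-\lambda_*)\|\Delta^k\|_F^2\le Cs_k\|\Delta^k\|_F$, so $\|\Delta^k\|_F\le Cs_k$. Since $\nabla f$ is Lipschitz on bounded sets and $\nabla_1f=\nabla_2f$ at pairs with equal factors, \eqref{resid} implies
\begin{equation}\label{symres}
\|G^k+\nabla_1f(X^k,X^k)\|_F+\|H^k+\nabla_1f(Y^k,Y^k)\|_F\le Cs_k.
\end{equation}
With \eqref{subG}, this proves \eqref{key}. It also shows that $G^k$ and $H^k$ are bounded.

As $s_k\to0$, any convergent subsequence has a limit $(\bar X,\bar X)$. Lower semicontinuity gives $\bar X\in\dom\Phi$. Taking $Z=\bar X$ in \eqref{minor} and using lower semicontinuity again, we see that $\Phi(X^k)$ and $\Phi(Y^k)$ tend to $\Phi(\bar X)$ along the subsequence. Hence $\cG(X^k)$, $\cG(Y^k)$ and $F_k$ tend to $\cG(\bar X)$ along it, and $\cG(\bar X)=\zeta$. By \eqref{key} and the closedness of the limiting subdifferential \cite[Proposition 8.7]{RW}, $0\in\partial\cG(\bar X)$. The last assertion follows because every subsequence has a convergent subsequence.
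\end{proof}

Note that $\lambda_*$ does not depend on $\lambda$. Since $\sum_ks_k^2<\infty$, the left side of \eqref{key} falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

\subsection{Global convergence and convergence rate}

The results in \cite[Section 5.2]{YWZL}, which build on \cite{QTPQ}, assume the KL property of $\cF_\lambda$. Estimate \eqref{key} lets us use $\cG$ instead.

\begin{theorem}\label{thm-full}
Suppose that \eqref{alg-thr} holds and that $\cG$ is a KL function. Then $X^k$ and $Y^k$ converge to the same stationary point $\bar X$ of \eqref{SRMF}. If $\cG$ has exponent $\theta$ at $\bar X$, then $\|X^k-\bar X\|_F+\|Y^k-\bar X\|_F$ is
\begin{itemize}
\item[{\rm(i)}] $O(\eta^k)$ for some $\eta\in(0,1)$, if $\theta\in[0,\frac12]$;
\item[{\rm(ii)}] $O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$, if $\theta\in(\frac12,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
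Put $e_k:=\cR_k-\zeta$ and $g_k:=\max\{\cG(X^k),\cG(Y^k)\}-\zeta$. Both tend to zero. If some $e_k=0$, the iterates are eventually constant by \eqref{descent}. We therefore assume $e_k>0$ for all $k$.

\textit{Step 1.} By Lemma~\ref{lem-id}(ii), \eqref{key} and \eqref{descent}, $F_k-\zeta\le g_k+C\|\Delta^k\|_F^2\le g_k+Cd_k$. Thus
\begin{equation}\label{gap}
e_{k-1}=F_k-\zeta+d_k/p_k\le g_k+Cd_k.
\end{equation}

\textit{Step 2.} Choose $\varphi$ uniformly on the compact set of cluster points of $\{X^k\}$, where $\cG\equiv\zeta$, and let $k$ be large. If $g_k<e_{k-1}/2$, then \eqref{gap} gives $e_{k-1}\le Cd_k$, so
\[
\sqrt{d_k}\le Cd_k/\sqrt{e_{k-1}}\le2C\big(\sqrt{e_{k-1}}-\sqrt{e_k}\big).
\]
If $g_k\ge e_{k-1}/2$, apply \eqref{KL} at whichever of $X^k,Y^k$ attains $g_k$. By \eqref{key}, \eqref{descent} and concavity, $1\le C\varphi'(g_k)\sqrt{d_k}\le C\varphi'(e_{k-1}/2)\sqrt{d_k}$. Hence
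\[
\sqrt{d_k}\le C\varphi'(e_{k-1}/2)\,d_k\le2C\big(\varphi(e_{k-1}/2)-\varphi(e_k/2)\big).
\]
Summing these bounds, we obtain for all large $k$ that
\begin{equation}\label{tail}
\sum\nolimits_{j>k}s_j\le C\big(\sqrt{e_k}+\varphi(e_k/2)\big).
\end{equation}
So the iterates converge, and Theorem~\ref{thm-sub} identifies the limit.

\textit{Step 3.} Let $\vartheta:=\max\{\theta,\frac12\}$ and let $k$ be large. If $g_k>0$, then \eqref{KL} gives $g_k^\vartheta\le g_k^\theta\le C\sqrt{d_k}$. In all cases, \eqref{gap} therefore yields $d_k\ge\varepsilon e_{k-1}^{2\vartheta}$ for some $\varepsilon\in(0,1)$. If $\vartheta=\frac12$, this means $e_k\le(1-\varepsilon)e_{k-1}$. If $\vartheta>\frac12$, convexity of $t^{1-2\vartheta}$ gives
\[
e_k^{1-2\vartheta}-e_{k-1}^{1-2\vartheta}\ge(2\vartheta-1)e_{k-1}^{-2\vartheta}d_k\ge(2\vartheta-1)\varepsilon,
\]
so $e_k=O(k^{-1/(2\vartheta-1)})$. The right side of \eqref{tail} is $O(e_k^{1-\vartheta})$, and both rates follow.
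\end{proof}

Proper closed semialgebraic functions are KL functions \cite{BST}. Theorem~\ref{thm-full} therefore covers, for example, symmetric nonnegative factorization with an $\ell_0$ penalty, a cardinality constraint or an orthogonality constraint.

\section{Conclusions}\label{sec-concl}

Weak convexity is not needed for the exactness of \eqref{GSMF}. At general stationary points, bounded hypomonotonicity is the precise requirement within Assumption~\ref{asB}. At global minimizers and at cluster points of A-NAUM, a proper closed regularizer and Assumption~\ref{asC} are enough. Some structure is needed in the first statement: for the indicator function of $\{-1,1\}$, the subdifferential is boundedly hypomonotone, yet $(1,-1)$ is stationary for every $\lambda$. We do not claim that the constants in \eqref{lp-thr} and \eqref{alg-thr} are optimal.

\appendix

\section{Technical lemmas}

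Part (i) of the first lemma is the computation behind \cite[Theorem 3.1]{YWZL}, in the residual form of \cite{Hu}. Part (ii) uses midpoint coordinates, which also appear in \cite{Hu}.

\begin{lemma}\label{lem-id}
Let Assumption~\ref{asA} hold and write $R=R(X,Y)$.
\begin{itemize}
\item[{\rm(i)}] For any $G,H$, let $E_1,E_2$ be the left sides of the two equations in \eqref{stat}. Then
\[
\ip{E_1-E_2}\Delta\ge\ip{G-H}\Delta+\big(2\lambda-\min\{\|R\|_F,\ \|X\|_F\|Y\|_F-\rho_{\min}(B)\}\big)\|\Delta\|_F^2.
\]
\item[{\rm(ii)}] For $X,Y\in\dom\Phi$,
\[
2\cF_\lambda(X,Y)-\cG(X)-\cG(Y)=\lambda\|\Delta\|_F^2-\ip{R(S,S)}{\Delta\Delta^\top}-\ip{\cQ(\Delta S^\top)}{S\Delta^\top}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $K=XY^\top-YX^\top$. Then
\[
\ip{RY-R^\top X}\Delta=\ip R{\Delta Y^\top-X\Delta^\top}=\ip RK-\ip R{\Delta\Delta^\top}.
\]
As $K$ is skew-symmetric and $R-R^\top=\cQ(K)$, we have $\ip RK=\frac12\ip{\cQ(K)}K\ge0$. The term $\ip R{\Delta\Delta^\top}$ is at most the stated minimum times $\|\Delta\|_F^2$.

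(ii) Put $D=\Delta/2$, $R_0=R(S,S)$, $P=\cQ(DD^\top)$ and $N=\cQ(DS^\top)$. Then $R(X,X)$ and $R(Y,Y)$ equal $R_0+P\pm(N+N^\top)$, and $R(X,Y)=R_0-P+(N-N^\top)$. Since $R_0-P$ is symmetric,
\begin{align*}
f(X,X)+f(Y,Y)&=\|R_0+P\|_F^2+\|N+N^\top\|_F^2,\\
2f(X,Y)&=\|R_0-P\|_F^2+\|N-N^\top\|_F^2.
\end{align*}
The difference is $4\ip{R_0}P+4\ip N{N^\top}$. The claim follows because $\cQ$ is an orthogonal projector, $\cQ(R_0)=R_0$, and the terms with $\Phi$ cancel.
\end{proof}

Call two $m_1\times m_2$ matrices $X,G$ \emph{aligned} if
\begin{equation}\label{aligned}
X=\sum\nolimits_ia_i\bm u_i\bm v_i^\top,\qquad G=\sum\nolimits_ig_i\bm u_i\bm v_i^\top,\qquad a_i,g_i\ge0,
\end{equation}
for orthonormal families $\{\bm u_i\}$, $\{\bm v_i\}$ of size $\min\{m_1,m_2\}$. No ordering of $a_i$ or $g_i$ is required.

\begin{lemma}\label{lem-align}
If $h$ is shrinking and $G\in\partial h(X)$, then $X_{[j]}$ and $G_{[j]}$ are aligned for each block $j$.
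\end{lemma}
\begin{proof}
First let $G$ be a Fr\'echet subgradient. If $K+K^\top\preceq0$, then $\|e^{tK}\|\le1$ and $\|e^{tK}-I\|\le1$ for small $t\ge0$. Replacing $X_{[j]}$ by $e^{tK}X_{[j]}$ does not increase $h$, so $\ip{G_{[j]}X_{[j]}^\top}K\le0$. Taking $K$ skew-symmetric and then $K=-\bm u\bm u^\top$ shows that $G_{[j]}X_{[j]}^\top$ is symmetric positive semidefinite. Right multiplication gives the same for $X_{[j]}^\top G_{[j]}$. Both properties pass to limiting subgradients.

The rest is the simultaneous diagonalization of Eckart and Young~\cite{EY}. Choose orthonormal bases in which $X_{[j]}=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$ with $\Sigma\succ0$ diagonal. The two symmetry conditions force $G_{[j]}=\left(\begin{smallmatrix}T&0\\0&T'\end{smallmatrix}\right)$, $T\Sigma=\Sigma T^\top$ and $\Sigma T=T^\top\Sigma$. Hence $(T-T^\top)\Sigma+\Sigma(T-T^\top)=0$, so $T$ is symmetric and commutes with $\Sigma$. Diagonalize $T$ and $\Sigma$ together. The eigenvalues of $T$ are nonnegative because $T\Sigma\succeq0$. A singular value decomposition of $T'$ completes \eqref{aligned}.
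\end{proof}

\begin{lemma}\label{lem-mult}
Let $X,G$ be aligned, let $Y,H$ be aligned, and let $s\ge0$. With $E:=G-H+s(X-Y)$,
\[
\max\{\|G\|,\|H\|\}\le\|G+H\|+\tfrac12\|E\|.
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to bound $g:=\|G\|$, and we may assume $g>\|E\|/2$. By \eqref{aligned}, there are unit vectors $\bm u,\bm v$ and a number $w\ge g$ with
\[
\bm u^\top G\bm v=g,\qquad (G+sX)\bm v=w\bm u,\qquad (G+sX)^\top\bm u=w\bm v.
\]
Write $H=\sum_ih_i\bm u_i\bm v_i^\top$ and $H+sY=\sum_iw_i\bm u_i\bm v_i^\top$, where the families are orthonormal and $w_i\ge h_i\ge0$. Put $\xi_i=\bm u_i^\top\bm u$ and $\eta_i=\bm v_i^\top\bm v$. Then
\[
\bm u_i^\top E\bm v-\bm u^\top E\bm v_i=(w\xi_i-w_i\eta_i)-(w\eta_i-w_i\xi_i)=(w+w_i)(\xi_i-\eta_i).
\]
By Bessel's inequality, the squares of the left sides sum to at most $4\|E\|^2$. Since $(w+w_i)^2\ge4gh_i$, we get $\sum_ih_i(\xi_i-\eta_i)^2\le\|E\|^2/g$. Therefore
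\[
\bm u^\top H\bm v=\sum\nolimits_ih_i\xi_i\eta_i\ge-\frac14\sum\nolimits_ih_i(\xi_i-\eta_i)^2\ge-\frac{\|E\|^2}{4g}\ge-\frac{\|E\|}2,
\]
and $\|G+H\|\ge\bm u^\top(G+H)\bm v\ge g-\|E\|/2$.
\end{proof}

\section{Proofs for Section~\ref{sec-exact}}

Under Assumption~\ref{asB}, $\partial\Phi\subseteq\partial\Phi_0+\partial\Phi_1$ and $\partial\Phi_0$ is bounded on bounded sets \cite[Exercise 10.10 and Theorem 9.13]{RW}.

\subsection{Proof of Theorem~\ref{thm-char}}\label{pf-char}

\begin{proof}[Proof that {\rm(ii)} implies {\rm(i)}]
Let \eqref{stat} hold with $\|X\|_F,\|Y\|_F,\|V\|_F\le t$. Split $G=G_0+G_1$ and $H=H_0+H_1$ by the sum rule. Adding and subtracting the equations in \eqref{stat} shows that $G_1+H_1$ and $E:=G_1-H_1+2\lambda\Delta$ are bounded by a constant that depends on $t$ but not on $\lambda$.

If $\Phi_1$ is convex, monotonicity gives $\|G_1-H_1\|_F^2\le\ip E{G_1-H_1}$, so $G_1$ and $H_1$ have such a bound too. If $\Phi_1$ is shrinking, the same follows from Lemmas~\ref{lem-align} and~\ref{lem-mult}, applied to each block with $s=2\lambda$.

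By (ii), inequality \eqref{hypo} then holds with a constant $\kappa$ that depends on $t$ but not on $\lambda$. Lemma~\ref{lem-id}(i) gives $0\ge(2\lambda-\kappa-t^2+\rho_{\min}(B))\|\Delta\|_F^2$, and (i) follows.
\end{proof}

\begin{proof}[Proof that {\rm(i)} implies {\rm(ii)}]
Suppose that (i) holds and (ii) fails. Then there are bounded sequences $X^k$, $Y^k$, $G^k\in\partial\Phi(X^k)$ and $H^k\in\partial\Phi(Y^k)$ with
\begin{equation}\label{bad}
\ip{G^k-H^k}{X^k-Y^k}<-k\|X^k-Y^k\|_F^2.
\end{equation}
Let $L$ bound $\|G^k\|_F$ and $\|H^k\|_F$. As $\|X^k-Y^k\|_F\le2L/k$, we may pass to a subsequence along which $X^k$ and $Y^k$ have a common limit $\bar X$.

The function $\Phi$ is finite and calm from below at $\bar X$. In case (b) of Assumption~\ref{asB} this is immediate. In case (a), the sum rule provides bounded subgradients of $\Phi_1$ at $X^k$, and any cluster point of them lies in $\partial\Phi_1(\bar X)$. So there are $\ell\ge0$ and a closed ball $\mathbb B$ of radius $\delta>0$ about $\bar X$ on which $\Phi(Z)\ge\Phi(\bar X)-\ell\|Z-\bar X\|_F$.

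The polynomial $D\mapsto f(S+D,S-D)$ is even. Hence there is $C>0$ such that, on $\mathbb B\times\mathbb B$,
\[
\|\nabla_1f\|_F\le C,\qquad\|\nabla_2f\|_F\le C,\qquad|f(X,Y)-f(S,S)|\le C\|\Delta\|_F^2.
\]
Put $L'=L+1+2C$, $K=\ell+L'$ and $t=\max\{\|\bar X\|_F+\delta,\ 12K+L'+C\}$. Then fix
\[
s>\max\{16C,\ 12K/\delta,\ 4\lambda(t)\}.
\]
For $\|U\|_F\le L'$, define
\[
h_U(Z):=\Phi(Z)-\ip U{Z-\bar X}+\tfrac s2\|Z-\bar X\|_F^2.
\]
On $\mathbb B$ we have $h_U(Z)\ge h_U(\bar X)-K\|Z-\bar X\|_F+\frac s2\|Z-\bar X\|_F^2$. So the minimizers of $h_U$ over $\mathbb B$, which exist, lie within $2K/s<\delta$ of $\bar X$.

\textit{Step 1: the minimizer is unique.} Suppose that $Z_1\ne Z_2$ are both minimizers. Let $(X,Y)$ minimize
\[
J(X,Y):=h_U(X)+h_U(Y)+f(X,Y)-f(S,S)-\tfrac s8\|\Delta\|_F^2
\]
over $\mathbb B\times\mathbb B$. The last three terms have a sum between $-\frac{3s}{16}\|\Delta\|_F^2$ and $-\frac s{16}\|\Delta\|_F^2$. Thus $J(Z_1,Z_2)<2\min_{\mathbb B}h_U\le J(Z,Z)$ for all $Z\in\mathbb B$, and so $X\ne Y$.

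Put $N=(\|X-\bar X\|_F^2+\|Y-\bar X\|_F^2)^{1/2}$. Since $\|\Delta\|_F^2\le2N^2$,
\[
0\ge J(X,Y)-J(\bar X,\bar X)\ge-\sqrt2KN+\tfrac s8N^2.
\]
Hence $N\le12K/s<\delta$, and $(X,Y)$ is an interior point. By the parallelogram law, $J$ can be written as
\[
J(X,Y)=\cF_{s/4}(X,Y)+s\|S-\bar X\|_F^2-2\ip U{S-\bar X}-f(S,S).
\]
Fermat's rule shows that $(X,Y)$ is $V$-stationary for $\cF_{s/4}$ with $V=U+\nabla_1f(S,S)-s(S-\bar X)$. As $\|V\|_F\le L'+C+12K\le t$ and $s/4>\lambda(t)$, this contradicts (i).

Denote the unique minimizer by $P(U)$. If $U_i\to U$, lower semicontinuity shows that every cluster point of $P(U_i)$ minimizes $h_U$ over $\mathbb B$. Hence $P$ is continuous.

\textit{Step 2: bounded subgradients near $\bar X$ give quadratic minorants.} Fix $X$ and $G\in\partial\Phi(X)$ with $\|X-\bar X\|_F\le1/s$ and $\|G\|_F\le L$. Note that $X\in\mathbb B$. For $Y\in\mathbb B$, put
\[
U(Y):=G+s(X-\bar X)+\nabla_1f(X,Y)-\nabla_2f(X,Y),
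\]
so that $\|U(Y)\|_F\le L'$. By Brouwer's theorem, some $Y\in\mathbb B$ satisfies $Y=P(U(Y))$. This point is interior, so $H:=U(Y)-s(Y-\bar X)\in\partial\Phi(Y)$. By the definition of $U(Y)$,
\[
G+\nabla_1f(X,Y)+\tfrac s2\Delta=H+\nabla_2f(X,Y)-\tfrac s2\Delta=:V.
\]
Since $\|\Delta\|_F\le(1+2K)/s$, we have $\|V\|_F\le L+C+\frac12+K\le t$. Statement (i) with $\lambda=s/2$ gives $Y=X$. Thus $X=P(G+s(X-\bar X))$, which means that
\[
\Phi(Z)\ge\Phi(X)+\ip G{Z-X}-\tfrac s2\|Z-X\|_F^2\qquad\text{for all }Z\in\mathbb B.
\]

\textit{Step 3.} For large $k$, apply Step 2 to $(X^k,G^k)$ with $Z=Y^k$ and to $(Y^k,H^k)$ with $Z=X^k$. The sum of the two inequalities is $\ip{G^k-H^k}{X^k-Y^k}\ge-s\|X^k-Y^k\|_F^2$. This contradicts \eqref{bad} once $k>s$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-global}}\label{pf-global}

\begin{proof}
By Theorem~\ref{thm-char}, it suffices to bound all stationary points uniformly for large $\lambda$. If $\Phi_1$ is convex, choose $X_0\in\dom\partial\Phi_1$. Otherwise put $X_0=0$. Monotonicity or Lemma~\ref{lem-align}, together with the growth bound on $\partial\Phi_0$, gives a constant $C_1$ with
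\[
\ip G{X-X_0}\ge-C_1(1+\|X\|_F^2)\qquad\text{for all }X\text{ and }G\in\partial\Phi(X).
\]
Let \eqref{stat} hold with $V=0$, and put $\bm z=\cA(XY^\top)$ and $N^2=\|X\|_F^2+\|Y\|_F^2$. Pair the two equations with $X-X_0$ and $Y-X_0$, and add:
\[
2\ip{\bm z-\bm b}{\bm z}+\lambda\|\Delta\|_F^2\le2\|X_0\|_F\|\bm z-\bm b\|N+C_1(2+N^2).
\]
By Young's inequality and \eqref{diag}, there is $C_2$, independent of $\lambda$, with
\[
\|\bm z\|^2+\lambda\|\Delta\|_F^2\le C_2(1+N^2)\le C_2\big(1+\|\Delta\|_F^2+2\sqrt n\|\bm z\|\big).
\]
For $\lambda\ge C_2+1$, this bounds $\bm z$ and $\Delta$, and hence $N$, uniformly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-lp}}\label{pf-lp}

\begin{proof}
The function $\Phi$ is shrinking, so each block of $X$ and $G\in\partial\Phi(X)$ has a representation \eqref{aligned}. If $G$ is a Fr\'echet subgradient and $a_i>0$, differentiation along $\bm u_i\bm v_i^\top$ gives $g_i=p\omega a_i^{p-1}$. Hence $G_{[j]}X_{[j]}^\top=p\omega(X_{[j]}X_{[j]}^\top)^{p/2}$. This identity passes to limits. So for every $G\in\partial\Phi(X)$,
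\begin{equation}\label{euler}
a_ig_i=p\omega a_i^p\quad\text{in each block},\qquad\ip GX=p\Phi(X).
\end{equation}

\textit{Statement (i).} We show that if all blocks of $G$ and $H$ have spectral norm at most $L>0$, then \eqref{hypo} holds with
\begin{equation}\label{kappaL}
\kappa=(1-p)\big(L^{2-p}/(p\omega)\big)^{1/(1-p)}.
\end{equation}
Let $\psi$ be the continuous even function with $\psi(0)=0$ and $\psi'(t)=\min\{L,p\omega t^{p-1}\}+\kappa t$ for $t>0$. The two terms in the minimum agree at $t_*=(p\omega/L)^{1/(1-p)}$, and $(1-p)p\omega t_*^{p-2}=\kappa$. So $\psi$ is convex, with $\partial\psi(0)=[-L,L]$. By \eqref{euler} and $0\le g_i\le L$, we have $g_i+\kappa a_i\in\partial\psi(a_i)$ for every $i$.

Fix a block and omit its index. Let $\psi[Z]$ and $\psi^*[Z]$ be the sums of $\psi$ and of its conjugate over the singular values of $Z$. The von Neumann and Fenchel--Young inequalities give $\ip{G+\kappa X}Z\le\psi[Z]+\psi^*[G+\kappa X]$ for all $Z$. Equality holds at $Z=X$ by \eqref{aligned}. Thus $\ip{G+\kappa X}{X-Y}\ge\psi[X]-\psi[Y]$. Add the analogous inequality for $(Y,H)$ and sum over the blocks to obtain \eqref{hypo}.

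\textit{Statement (ii).} Let \eqref{stat} hold with $V=0$, and put $\bm z=\cA(XY^\top)$. Pairing the equations with $X$ and $Y$ and using \eqref{euler}, we get
\[
p\Phi(X)+p\Phi(Y)+2\|\bm z-\bm b/2\|^2+\lambda\|\Delta\|_F^2=\|\bm b\|^2/2.
\]
Hence $\|\bm z\|\le\|\bm b\|$ and $\|R(X,Y)\|_F=\|\bm z-\bm b\|\le\|\bm b\|$. Since $\omega\|X\|_F^p\le\Phi(X)$, we have $\|X\|,\|Y\|\le M$ for the first choice of $M$. For the second choice, $2\lambda>\|\bm b\|$ gives $\|\Delta\|_F^2\le\|\bm b\|$, so
\[
\max\{\|X\|^2,\|Y\|^2\}\le\|XX^\top+YY^\top\|=\|XY^\top+YX^\top+\Delta\Delta^\top\|\le3\|\bm b\|.
\]
By \eqref{stat}, both $G+H$ and $G-H+2\lambda\Delta$ have spectral norm at most $2M\|\bm b\|$, and so do their blocks. By Lemma~\ref{lem-mult}, we may use \eqref{kappaL} with $L=3M\|\bm b\|$. Lemma~\ref{lem-id}(i) gives $0\ge(2\lambda-\kappa-\|\bm b\|)\|\Delta\|_F^2$, and \eqref{lp-thr} forces $\Delta=0$.

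\textit{Statement (iii).} Here $p\omega=\lambda^{p-1}\le1$. By the intermediate value theorem, some $y\in(0,1)$ satisfies
\begin{equation}\label{yeq}
p\omega(1-y^p)+\lambda(1-y^2)=2/\lambda.
\end{equation}
Put
\[
X=\begin{pmatrix}1\\0\end{pmatrix},\qquad Y=\begin{pmatrix}y\\1/\lambda\end{pmatrix},\qquad
B=\begin{pmatrix}y-\lambda(1-y)+p\omega y^{p-1}&2+1/\lambda\\2+1/\lambda&0\end{pmatrix}.
\]
The first row of $R(X,Y)$ is $(\lambda(1-y)-p\omega y^{p-1},\,-2)$. The second equation in \eqref{stat}, with $V=0$, therefore holds for $H=\nabla\Phi(Y)=(p\omega y^{p-1},1)^\top$. The first entry of the first equation is \eqref{yeq}. Its second entry can be satisfied because the subdifferential of $|\cdot|^p$ at $0$ is $\R$. Finally, \eqref{yeq} gives $\lambda(1-y)\le1$ and $y^2\ge\frac12$. So $|B_{11}|\le1+\sqrt2$, $B_{12}\le\frac52$, and $\|B\|_F\le5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-min}}\label{pf-min}

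\begin{proof}
The set $\{\cF_\lambda\le\cG(X^0)\}$ is nonempty and compact, and $\|S\|_F\le\varrho$ on it. There, Lemma~\ref{lem-id}(ii) gives
\[
2\cF_\lambda(X,Y)\ge\cG(X)+\cG(Y)+\big(\lambda+\rho_{\min}(B)-2\varrho^2\big)\|\Delta\|_F^2.
\]
A blockwise minimizer satisfies $\cF_\lambda(X,Y)\le\cF_\lambda(Y,Y)=\cG(Y)$ and $\cF_\lambda(X,Y)\le\cG(X)$. So $\Delta=0$ if it lies in this set. Global minimizers exist, lie in this set and are blockwise minimizers. This proves the first part.

For sharpness, let $\bm v$ be a unit eigenvector of $B$ for $\rho_{\min}(B)$. Put $X=\varrho\bm v\bm e_1^\top$ and $Y=(\varrho-\varepsilon)\bm v\bm e_1^\top$ with $0<\varepsilon<\varrho$. Define $\Phi(Z)=-\frac12f(Z,Z)$ for $Z\in\{X,Y\}$ and $\Phi=+\infty$ elsewhere. Then $\cG=0$ on $\dom\Phi$. By Lemma~\ref{lem-id}(ii),
\[
2\cF_\lambda(X,Y)=\varepsilon^2\big(\lambda+\rho_{\min}(B)-2(\varrho-\varepsilon/2)^2\big),
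\]
which is negative for small $\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-data}}\label{pf-data}

\begin{proof}
Put $T(X)=(R(X,X)-R(X,X)^\top)X$, and suppose that $T\equiv0$. The linear part of $T$ gives $B=B^\top$. For $X=[\bm x,\bm y,0,\dots,0]$, the part of the first column that is linear in $\bm x$ then shows that $\cQ(\bm y\bm y^\top)$ is symmetric. So $\cQ$ preserves symmetric matrices. Being self-adjoint, it also preserves skew-symmetric matrices. Then Assumption~\ref{asA}(ii) holds, a contradiction.

Choose $X_0$ with $T(X_0)\ne0$ and let $\Phi=\frac a2\|\cdot-X_0\|_F^2$ with $a\ge1$. If $(X,X)$ is stationary for some $\lambda$, then
\[
T(X)=0,\qquad a(X-X_0)+R(X,X)X=0.
\]
With $\bm z=\cA(XX^\top)$, we have $\ip{R(X,X)X}X=\ip{\bm z-\bm b}{\bm z}\ge-\|\bm b\|^2/4$. Thus $\ip{X-X_0}X\le\|\bm b\|^2/4$, and $X$ is bounded independently of $a$ and $\lambda$. It follows that $\|X-X_0\|_F=O(1/a)$, uniformly in $\lambda$. For large $a$, this is incompatible with $T(X)=0$.
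\end{proof}

\section{Proof of Lemma~\ref{lem-step}}\label{pf-step}

\begin{proof}
Write $(X,Y)=(X^{k-1},Y^{k-1})$ and $(U,V)=(X^k,Y^k)$. The accepted $\mu$ is at most $\bar\mu$. Before each joint multiplication in Step 2(d), we have $\sigma/\mu\le\sigma^{\max}/\mu^{\min}$ and $\mu<\bar\mu$. After it, $\sigma\le\tau\sigma^{\max}\bar\mu/\mu^{\min}$. In the other branch of Step 2(d), the candidate $U$ is final, so $\sigma\le\hat\alpha\|U\|^2+c\le\bar\mu$. Hence the accepted $\sigma$ is at most $\bar\sigma$.

Suppose that $U$ minimizes $\Phi+\pi$, where $\pi$ is quadratic with Hessian at most $\ell I$. Then, with $G=-\nabla\pi(U)$,
\[
\Phi(Z)\ge\Phi(U)+\pi(U)-\pi(Z)\ge\Phi(U)+\ip G{Z-U}-\tfrac\ell2\|Z-U\|_F^2.
\]
This applies to the proximal and prox-linear updates of $X$ with $\ell=\lambda+\bar\mu+\alpha\varrho^2$. For the hierarchical-prox update, apply it to each column and sum. The updates of $Y$ are treated in the same way. This proves \eqref{minor}, which in turn implies $G^k\in\partial\Phi(X^k)$ and $H^k\in\partial\Phi(Y^k)$.

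The $i$th columns of $-G^k$ and $-H^k$ obtained in this way are
\begin{align*}
&\alpha\big(U^{(i)}Y^\top-Z^{k-1}\big)\bm y_i+\lambda(\bm u_i-\bm y_i)+\mu(\bm u_i-\bm x_i),\\
&\alpha\big(U(V^{(i)})^\top-Z^{k-1}\big)^\top\bm u_i-\lambda(\bm u_i-\bm v_i)+\sigma(\bm v_i-\bm y_i).
\end{align*}
Here $U^{(i)}$ is $U$, $X$ or $[\bm u_1,\dots,\bm u_i,\bm x_{i+1},\dots,\bm x_r]$ for the three updates, respectively, and $V^{(i)}$ is defined likewise. In every case $\|U^{(i)}-X\|_F\le s_k$ and $\|V^{(i)}-Y\|_F\le s_k$. Since $\alpha(XY^\top-Z^{k-1})=R(X,Y)$ and all factors and parameters are bounded, these columns differ by at most $Cs_k$ from those of $\nabla_1f(U,V)+\lambda(U-V)$ and $\nabla_2f(U,V)-\lambda(U-V)$. This proves \eqref{resid}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146, 2014.
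\bibitem{CXY} X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32, 2010.
\bibitem{EY} C. Eckart and G. Young. A principal axis transformation for non-Hermitian matrices. \emph{Bull. Amer. Math. Soc.}, 45, 1939.
\bibitem{Hu} E. Hu. Spectral thresholds and observation masks for factor agreement in low-rank PSD learning. arXiv:1811.01198, revised version.
\bibitem{Konno} H. Konno. Maximization of a convex quadratic function under linear constraints. \emph{Math. Program.}, 11, 1976.
\bibitem{LZLL} X. Li, Z. Zhu, Q. Li and K. Liu. A provable splitting approach for symmetric nonnegative matrix factorization. \emph{IEEE Trans. Knowl. Data Eng.}, 35, 2023. arXiv:2301.10499.
\bibitem{LGZ} A. Liu, R. Gu and R.-J. Zhang. Masked symmetric nonnegative matrix factorization for community detection in incomplete networks. arXiv:2606.11981, 2026.
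\bibitem{Lu} Z. Lu. Iterative reweighted minimization methods for $\ell_p$ regularized unconstrained nonlinear programming. \emph{Math. Program.}, 147, 2014.
\bibitem{PR} R. A. Poliquin and R. T. Rockafellar. Prox-regular functions in variational analysis. \emph{Trans. Amer. Math. Soc.}, 348, 1996.
\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan and H. Qi. Convergence of ZH-type nonmonotone descent method for Kurdyka--{\L}ojasiewicz optimization problems. \emph{SIAM J. Optim.}, 35, 2025.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{YWZL} L. Yang, H. Wan, M. Zhang and L. Liang. Fast and effective computation of generalized symmetric matrix factorization. arXiv:2603.19147, 2026.
\bibitem{ZLLL} Z. Zhu, X. Li, K. Liu and Q. Li. Dropping symmetry for fast symmetric nonnegative matrix factorization. \emph{NeurIPS}, 2018. arXiv:1811.05642.
\end{thebibliography}

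\end{document}
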